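\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{alg}{Algorithm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathsf X}
\newcommand{\F}{\mathsf F}
\newcommand{\Net}{\mathsf N}
\newcommand{\V}{\mathsf V}
\newcommand{\U}{\mathsf U}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Complexity of Controlled Sequential Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controlled sequential Monte Carlo methods learn a twisting function, or policy, from a prescribed function class, and use it to estimate the normalizing constant of a Feynman--Kac model. We determine which classes allow this with polynomially many evaluations of the potentials, assuming only that the class approximates the logarithm of the optimal policy uniformly within $\delta$. The answer is a combinatorial parameter $n_\delta$ of the class, which involves neither the dynamics nor the horizon $T$. For every bounded class on a finite state space, relative error $\eps$ requires order $n_\delta$ evaluations, and $T^3\eps^{-2}\,\mathrm{poly}(n_{\delta+2\eps})$ evaluations suffice, up to logarithmic factors. Thus a class can be used at every horizon if it can be used for a single integral, and its approximation error does not accumulate in time. No mixing, contraction or Bellman completeness is assumed. The factor $T^3\eps^{-2}$ is optimal, so in the worst case learning a policy costs one more power of $T$ than using it. We also give a version that only simulates the untwisted dynamics and applies on general state spaces.
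\end{abstract}
\noindent{\small\textbf{Keywords}: Feynman--Kac models, normalizing constants, twisted particle filters, approximate dynamic programming, query complexity, star number.}

\section{Introduction}

Sequential Monte Carlo (SMC) methods estimate normalizing constants by propagating and resampling particles \cite{DM}. Their variance can be reduced by twisting the dynamics with a policy, and it vanishes under the optimal policy $\psi^*$. Since $\psi^*$ is intractable, it has to be learned. This is the aim of efficient importance sampling \cite{RZ}, the iterated auxiliary particle filter \cite{GJL}, the controlled SMC method of Heng, Bishop, Deligiannidis and Doucet \cite{HBDD}, and their descendants for language models \cite{ZBMG}. All of them rest on the expectation that a function class containing a good approximation of $\psi^*$ should lead to an efficient estimator. The present work determines when this expectation is justified.

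The analysis in \cite{HBDD} leaves the question open. Its error bound requires the class to approximate the Bellman image of each of its own members, a property known as Bellman completeness, and has constants that may grow geometrically with the horizon. Its convergence theorem assumes that the iteration is a contraction. More recent guarantees that are polynomial in the horizon \cite{Roh,Gol,ZL} take an accurate policy as given. The learning problem has been studied in reinforcement learning: \cite{FMR} treats optimal value functions that are exactly linear, and \cite{Hong} treats classes of small eluder dimension under a condition on Bellman backups. Closest in spirit is \cite{DLMW}, which builds on \cite{WVR} and also has an approximation tolerance free of the horizon. It concerns reward maximization in deterministic systems, and needs both an optimality gap and a small eluder dimension.

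We go beyond these results in three ways. First, Theorem~\ref{thm:main} treats an arbitrary function class, with upper and lower bounds in terms of the same parameter. Let $Q_T(\delta,\eps)$ be the number of potential evaluations needed for relative error $\eps$ when the class approximates $\log\psi^*$ within $\delta$. Omitting constants and logarithms,
\[
n_\delta-1\ \lesssim\ Q_T(\delta,\eps)\ \lesssim\ T^3\eps^{-2}\,\mathrm{poly}(n_{\delta+2\eps}).
\]
Here $n_\delta$, which we call the needle number, is the largest $n$ for which the class can conceal a spike of height $\log n$ at any one of $n$ points. Such a spike already defeats integration in one step. The theorem shows that time creates no further obstruction. Second, Theorem~\ref{thm:cubic} shows that $T^3\eps^{-2}$ cannot be improved, whereas $T^2\eps^{-2}$ suffices when the policy is given. Third, Theorem~\ref{thm:sim} removes the need to sample from twisted kernels.

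The method replaces one-step regression targets by particle estimates of $\psi_t^*(x)$ that run to the terminal time. The difficulty is that a small needle number only lets us verify that a policy is not too small; it may still be far too large. We show that a particle system detects this itself, through a fall in its running estimate of the normalizing constant. The last such fall then eliminates a third of the candidate policies at that time.

Several ingredients are borrowed. Using a sampler with crude weights to obtain accurate estimates goes back to \cite{SJ,JSV}. The needle number is a one-sided relative of the star number of \cite{HY}, with the height of the spike tied to the number of points; see \cite{FRSX,LKFS} for other real-valued versions. We also use the halving method \cite{Lit,Heg}, a leave-one-out argument as in \cite{HLW}, and the packing argument of \cite{ABCH}. Our bounds count calls to the model. We do not claim that the operations on the function class can be carried out quickly.

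Section~\ref{sec:models} states the problem. Section~\ref{sec:twisted} studies a single particle system and Section~\ref{sec:learning} develops the learning algorithm. The main theorems are in Section~\ref{sec:analysis}, and Section~\ref{sec:classes} applies them to specific classes. Proofs are collected in the appendices.

\section{Feynman--Kac models and approximate policies}\label{sec:models}

\subsection{Notation}
We write $[i:j]=\{i,\dots,j\}$, $\Gamma(\varphi)=\int\varphi\,\mathrm d\Gamma$ for a measure $\Gamma$, and $M(\varphi)(x)=\int\varphi(y)M(x,\mathrm dy)$ for a kernel $M$. The letters $c,C$ denote positive absolute constants. All functions and events that we consider are assumed measurable.

\subsection{Feynman--Kac models}
Fix a space $\X$. A model of horizon $T$ consists of state spaces $\X_0,\dots,\X_T\subseteq\X$, a distribution $\mu$ on $\X_0$, Markov kernels $M_t$ from $\X_{t-1}$ to $\X_t$, and bounded potentials $G_t:\X_t\to(0,\infty)$. It defines the probability measure
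\[
\mathbb P(\mathrm dx_{0:T})=Z^{-1}\mu(\mathrm dx_0)G_0(x_0)\prod_{t=1}^TM_t(x_{t-1},\mathrm dx_t)G_t(x_t).
\]
Potentials depending on two consecutive states are covered by enlarging the state. Hence $Z$ may be the likelihood of a state space model or the evidence of a static model \cite[Section~2]{HBDD}. The optimal policy is
\begin{equation}\label{eq:bellman}
\psi_T^*=G_T,\qquad \psi_t^*=G_t\,M_{t+1}(\psi_{t+1}^*).
\end{equation}
We add a time $-1$ with a single state $*$, and set $G_{-1}=1$ and $M_0(*,\cdot)=\mu$. Then $\psi^*_{-1}(*)=Z$.

\subsection{The estimation problem}
Let $\F$ be a known non-empty class of real functions on $\X$ and let $\delta\ge0$ be known. Our standing assumption is the following.

\medskip\noindent\textbf{[A1]} For each $t\in[0:T]$ there is $f_t^*\in\F$ with $|\log\psi_t^*-f_t^*|\le\delta$ on $\X_t$.

\medskip\noindent Throughout, $\eps\in(0,1/10]$. An estimate $\hat Z$ of a number $z>0$ is \emph{accurate} if $|\log\hat Z-\log z|\le\eps$.

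\begin{defn}(Query complexity)
Consider randomized algorithms that are given $(\X_t)$, $\mu$ and $(M_t)$, and may evaluate any $G_t$ at any point of $\X_t$. Let $Q_T(\F,\delta,\eps)$ be the least $Q$ such that some algorithm making at most $Q$ evaluations returns an accurate estimate of $Z$ with probability at least $3/4$, for every model of horizon $T$ satisfying A1.
\end{defn}

Iterated one-step regression does not solve this problem, even on three states.

\begin{eg}\label{eg:adp}
Let $\X=\{0,+,-\}$, $\mu=(\frac12,\frac14,\frac14)$ and $\delta>0$. The state $0$ is absorbing, and from $\pm$ the chain moves to a uniform point of $\{+,-\}$. Let $G_t(0)=1$ and $G_t(\pm)=e^{\pm\delta}/\cosh\delta$. Then $\psi_t^*=G_t$, $Z=1$, and A1 holds for $\F=\{f:f(+)=f(-)\}$.

Apply the refinement step of \cite{HBDD}, with exact least squares projections, to any policy whose logarithm is in $\F$. The regression weights of $+$ and $-$ are equal. Up to normalization, the result is therefore always
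\[
\psi_t(0)=1,\qquad\psi_t(\pm)=(\cosh\delta)^{-(T-t+1)}.
\]
With probability at least $1-N(\cosh\delta)^{-(T+1)}$, all $N$ particles of the twisted filter start at $0$. The filter then reports a perfect effective sample size and the estimate $\frac12+\frac12(\cosh\delta)^{-(T+1)}$. The iteration converges in one step, but its limit needs exponentially many particles.
\end{eg}

\section{Twisted sequential Monte Carlo}\label{sec:twisted}

\subsection{Runs from an intermediate time}
Given bounded functions $g_0,\dots,g_T$, the following algorithm estimates $\psi_t^*(x)$ using the policy $(e^{g_s})$. From $(-1,*)$ it is the twisted SMC method of \cite{GJL,HBDD} with multinomial resampling.

\begin{alg}[Run from $(t,x)$]\label{alg:run}\leavevmode

\noindent\textbf{Input:} $t\in[-1:T]$, $x\in\X_t$, functions $(g_s)$ and number of particles $N$.
\begin{enumerate}
\item Set $X_t^i=x$ and $w_t^i=1/N$ for $i\in[1:N]$.
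\item For $s\in[t+1:T]$:
\begin{enumerate}
\item set $\Gamma_s=\sum_iw_{s-1}^iG_{s-1}(X_{s-1}^i)\,M_s(X_{s-1}^i,\cdot)$ and $Z_s=\Gamma_s(e^{g_s})$;
\item sample $X_s^1,\dots,X_s^N$ independently from $e^{g_s}\Gamma_s/Z_s$, and set $w_s^i=Z_se^{-g_s(X_s^i)}/N$.
\end{enumerate}
\end{enumerate}
\textbf{Output:} $\hat Z=\sum_iw_T^iG_T(X_T^i)$.
\end{alg}

A run makes at most $(T+1)N$ evaluations. In a \emph{simulated} run, $M_s(X_{s-1}^i,\cdot)$ in step 2(a) is replaced by the Dirac mass at an independent draw from it. Simulated runs appear only in Theorem~\ref{thm:sim}. For them we need the one-step coverage condition used in \cite{FMR,Roh,Gol}.

\medskip\noindent\textbf{[A2]} There is a known $\kappa\ge1$ such that $\psi_s^*(y)\le\kappa M_s(\psi_s^*)(x)$ for all $s\in[0:T]$, all $x\in\X_{s-1}$ and $M_s(x,\cdot)$-almost every $y$.

\medskip\noindent For ordinary runs we do not assume A2, and we set $\kappa=1$.

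\subsection{Detecting an inadequate policy}
Under the optimal policy, the running estimates $Z_s$ of an ordinary run are constant in $s$. This was proposed as an informal diagnostic in \cite[Section~4.3]{HBDD}. It becomes a rigorous test once the policy is known not to be too small.

\begin{defn}(Domination and drops)
Fix $K,H\ge1$ and $s\in[t+1:T]$. A run from $(t,x)$ is \emph{dominated at} $s$ if $\psi_s^*\le Ke^{g_s}$ holds $\Gamma_s$-almost everywhere. It \emph{drops at} $s$ if $Z_s>H\hat Z$.
\end{defn}

\begin{prop}\label{prop:run}
Let $A\ge1$ and $N\ge256(T+1)\kappa KHA\eps^{-2}$. With probability at least $1-4(T+2)2^{-A}$, a run from $(t,x)$ has both of the following properties:
\begin{enumerate}
\item if it is dominated at all $s>t$ and never drops, then $\hat Z$ is an accurate estimate of $\psi_t^*(x)$;
\item if its last drop is at $s$ and it is dominated at all $u\ge s$, then
\begin{equation}\label{eq:over}
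\Gamma_s(\psi_s^*)\le e^\eps\,\Gamma_s(e^{g_s})/H .
\end{equation}
\end{enumerate}
\end{prop}

We call such a run \emph{regular}. A regular run that is dominated throughout either returns an accurate value or exhibits a time and a measure on which the policy is too large. Which of the two occurred can be read from its output.

\section{Policy learning}\label{sec:learning}

\subsection{The needle number}
\begin{defn}(Needle number)\label{def:needle}
For $a\ge0$, let $n_a(\F)$ be the supremum of the integers $n\ge1$ for which there are distinct points $x_1,\dots,x_n\in\X$, reals $r_1,\dots,r_n$ and functions $f_1,\dots,f_n\in\F$ with
\begin{equation}\label{eq:needle}
|f_i(x_j)-r_j|\le a\quad(j\ne i),\qquad f_i(x_i)\ge r_i+\log n .
\end{equation}
\end{defn}

The height $\log n$ is the one at which a single point outweighs all the others. From now on we set
\begin{equation}\label{eq:param}
\begin{gathered}
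a=\delta+2\eps,\qquad n=n_a(\F)+1,\qquad \rho=\delta+2a+\log n,\qquad\Delta=4a+2\log n,\\
K=e^{\delta+\Delta},\qquad H=4e^{\rho+\eps},\qquad\text{so that}\quad KH\le15\,n^3e^{8\delta}.
\end{gathered}
\end{equation}
A \emph{net} is a finite set $\Net$ of bounded functions such that every $f\in\F$ is uniformly within $2a+\log n$ of a member of $\Net$. At this coarse scale, the needle number controls the size of the class.

\begin{prop}\label{prop:net}
If $\X$ is finite and the functions in $\F$ take values in $[-R,R]$, there is a net with
$\log_2|\Net|\le n\log_2^2\big(2|\X|(R/a+2)^2\big)$.
\end{prop}

\subsection{Labels and cuts}
Fix a net. Under A1 there are $f_t^\circ\in\Net$ with $|f_t^\circ-\log\psi_t^*|\le\rho$ on $\X_t$. For each $t$ we maintain a set of candidates $\V_t\subseteq\Net$, and always take $g_t$ to be their pointwise median. Thus at each point, at most half of the candidates lie strictly above $g_t$ and at most half lie strictly below it.

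A \emph{label} $\ell(x)$ at time $t$ is the logarithm of an estimate of $\psi_t^*(x)$. It is accurate if that estimate is, and \emph{surprising} if $|\ell(x)-g_t(x)|>\rho+\eps$. Candidates are removed by two kinds of \emph{cut}:
\begin{itemize}
\item given a surprising label, keep only those $f\in\V_t$ with $|f(x)-\ell(x)|\le\rho+\eps$;
\item given a run that drops at $s$, keep only those $f\in\V_s$ with $\Gamma_s(e^f)\le\Gamma_s(e^{g_s})/4$.
\end{itemize}
A cut that would remove all candidates is skipped. A \emph{batch} from a finite set $\U\subseteq\X_t$ consists of $8n$ independent uniform points of $\U$. Labels on a batch \emph{clear} $y\in\X_t$ if
\[
f(y)\le g_t(y)+\Delta\quad\text{for every $f\in\F$ with $|f-\ell|\le\delta+\eps$ on the batch.}
\]
The batch is \emph{effective} if every accurate labelling of it either contains a surprising label or clears at least half of $\U$.

\begin{prop}\label{prop:cuts}
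Assume A1.
\begin{enumerate}
\item Each cut removes at least a third of the candidates.
\item A cut by an accurate label does not remove $f_t^\circ$, and a cut by a run satisfying \eqref{eq:over} does not remove $f_s^\circ$.
\item If accurate labels clear $y$, then $\psi_t^*(y)\le Ke^{g_t(y)}$.
\item For any $g_t$ and any finite non-empty $\U\subseteq\X_t$, a batch is effective with probability at least $1/2$.
\end{enumerate}
\end{prop}

\subsection{Policy refinement}
The next algorithm keeps a set $\U_t$ of points not yet cleared at time $t$. It always works at the latest time where such points remain, so that its runs are dominated.

\begin{alg}[Controlled SMC with verified labels]\label{alg:main}\leavevmode

\noindent\textbf{Input:} net $\Net$, number of particles $N$ and number of rounds $I$.

\noindent Set $\V_t=\Net$ and $\U_t=\X_t$ for $t\in[0:T]$. Repeat the following $I$ times.
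\begin{enumerate}
\item Let $t$ be the largest time with $\U_t\ne\emptyset$, and draw a batch from $\U_t$ unless one is pending at $t$. If there is no such time, let $t=-1$ and use the batch $\{*\}$.
\item Perform a new run from $(t,x)$ for each point $x$ of the batch.
\item If some run drops, let $s$ be its last drop. Cut $\V_s$ by that run, reset $\U_s=\X_s$, and leave the batch pending.
\item If no run drops and $t\ge0$, label the batch by the values $\log\hat Z$. If a label is surprising, cut $\V_t$ by it and reset $\U_t=\X_t$. Otherwise remove the cleared points from $\U_t$. In both cases discard the batch.
\item If no run drops and $t=-1$, accept $\hat Z$.
\end{enumerate}
\textbf{Output:} the first accepted estimate.
\end{alg}

Labels have error $\eps$ at every time. Errors in the later policies affect only the number of particles needed to compute them. This is why $\delta$ is never multiplied by a function of $T$.

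\section{Analysis}\label{sec:analysis}

\subsection{Characterization of the complexity}\label{sec:char}
\begin{thm}\label{thm:main}
Let $\X$ be finite and let $\F$ be any non-empty class of functions $\X\to[-R,R]$. Let $T\ge0$, $\delta\ge0$ and $\eps\in(0,1/10]$.
\begin{enumerate}
\item $Q_T(\F,\delta,\eps)\ge(n_\delta(\F)-1)/2$.
\item Let $\alpha\in(0,1)$, $n=n_{\delta+2\eps}(\F)+1$ and $\Lambda=\lceil\log_2(2(T+1)|\X|(R/\eps+2)^2/\alpha)\rceil$. There are choices of $\Net$, $N$ and $I$ for which Algorithm~\ref{alg:main} makes at most
\begin{equation}\label{eq:cost}
C\,(T+1)^3\,\eps^{-2}\,n^5e^{8\delta}\,\Lambda^4
\end{equation}
evaluations and, for every model satisfying A1, returns an accurate estimate of $Z$ with probability at least $1-\alpha$.
\item Consequently, with $\alpha=1/4$,
\[
Q_T(\F,\delta,\eps)\le C\,(T+1)^3\eps^{-2}\Lambda^4\,\big\{1+Q_0(\F,\delta+2\eps,\eps)\big\}^{13}.
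\]
\end{enumerate}
\end{thm}

The state space and the range enter only through $\log|\X|$ and $\log R$, that is, through the number of bits in a state and in a value. Spaces of sequences or spin configurations are therefore covered at polynomial cost. Algorithm~\ref{alg:main} uses the kernels only to sample from and normalize twisted kernels, and \eqref{eq:cost} also bounds the number of these operations. We have not optimized the power of $n$.

Accepting an estimate after a test introduces bias. Particle Markov chain Monte Carlo methods \cite{ADH} need unbiasedness, which is restored by stopping at an independent random time.

\begin{cor}\label{cor:unbiased}
In the setting of Theorem~\ref{thm:main}, take $\alpha=\eps$. At $C/\eps$ times the cost \eqref{eq:cost}, one can generate $\hat Z>0$ and a path $X_{0:T}$ such that, under A1,
\[
\E\hat Z=Z,\qquad \E|\hat Z/Z-1|\le6\eps,\qquad \sup_B|\Pr(X_{0:T}\in B)-\mathbb P(B)|\le3\eps .
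\]
\end{cor}

\subsection{Dependence on the horizon}\label{sec:horizon}
If the functions $f_t^*$ are given, a run with $g_t=f_t^*$ has relative variance at most $(1+e^{2\delta}/N)^{T+1}-1$; see Appendix~\ref{app:run}. For fixed $\delta$, order $T^2\eps^{-2}$ evaluations then suffice. The additional factor $T$ in \eqref{eq:cost} is unavoidable, even without approximation error.

\begin{thm}\label{thm:cubic}
For every $T\ge6$ and $\eps\in(0,1/10]$ there are a set $\X$ and a class $\F$ of functions $\X\to[-R,R]$, with $|\X|$ and $R$ at most $(T/\eps)^C$, such that
\[
n_{2\eps}(\F)\le66\qquad\text{and}\qquad Q_T(\F,0,\eps)\ge c\,T^3\eps^{-2}.
\]
\end{thm}

For this class, \eqref{eq:cost} is sharp up to a factor $C\log^4(T/\eps)$.

\subsection{Learning from simulation alone}\label{sec:sim}
Suppose now that $\X$ is arbitrary, and that we can only simulate $M_s(x,\cdot)$ and evaluate potentials at states already visited. We can no longer clear all of $\X_s$, so we clear the particles instead. The runs started for this purpose create new particles, which must be cleared in turn. To avoid exponential growth, we treat the particles of all runs at a given time together, and verify the labels only afterwards.

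\begin{alg}[Simulation-only version]\label{alg:sim}\leavevmode

\noindent\textbf{Input:} net $\Net$ and integers $N$, $I$, $k$.

\noindent Set $\V_t=\Net$ for $t\in[0:T]$. Repeat the following at most $I$ times, using simulated runs.
\begin{enumerate}
\item Perform a run from $(-1,*)$.
\item For $s=0,\dots,T$, let $\U$ be the set of atoms of the measures $\Gamma_s$ of all runs started before time $s$ in this round. While $\U\ne\emptyset$, and at most $k$ times: draw a batch from $\U$, label it by runs from time $s$, and remove the cleared points from $\U$.
\item For $s=T,\dots,0$: if a label at time $s$ is surprising, cut $\V_s$ by it and end the round; otherwise, if a run drops at $s$, cut $\V_s$ by it and end the round.
\item If neither case occurred at any time, stop.
\end{enumerate}
\textbf{Output:} the estimate from step 1 of the last round.
\end{alg}

\begin{thm}\label{thm:sim}
Assume A1 and A2, with $n=n_{\delta+2\eps}(\F)+1<\infty$. Let $\Net$ be a net, $b=1+\lceil\log_2|\Net|\rceil$, $\alpha\in(0,1)$ and $\Lambda'=\delta+\log((T+1)nb\kappa/(\eps\alpha))$. For suitable $N$, $I$ and $k$, Algorithm~\ref{alg:sim} returns an accurate estimate of $Z$ with probability at least $1-\alpha$, using at most
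\[
C\,(T+1)^4\,\eps^{-2}\,\kappa\, n^4e^{8\delta}\,b\,\Lambda'^2
\]
simulations and evaluations. In the setting of Theorem~\ref{thm:main} one can take $b\le1+n\Lambda^2$.
\end{thm}

We do not know whether the fourth power of $T$ is necessary here.

\section{Application to function classes}\label{sec:classes}

We use a classical fact (see \cite{Alon}). If a real $m\times m$ matrix has unit diagonal and other entries at most $\varrho$ in absolute value, then $1/\mathrm{rank}\le1/m+\varrho^2$. This holds because the squared trace is at most the rank times the squared Frobenius norm. Below, $m\ge2$ is the size of a system \eqref{eq:needle}.

\subsection{Linear classes}
Suppose that the policies $e^f$ lie in a vector space of dimension $M$, as for radial basis functions with fixed knots and bandwidths. The matrix with entries $e^{f_i(x_j)-r_j}/e^{f_i(x_i)-r_i}$ has rank at most $M$ and $\varrho=e^a/m$. Hence
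\[
n_a(\F)\le\max\{2M,\ e^a\sqrt{2M}\}.
\]
Approximating $\psi^*$ within any polynomial factor therefore gives polynomial cost.

Suppose instead that the functions $f$ lie in a space of dimension $M$, as for the quadratic classes of \cite{HBDD}. The matrix with entries $(f_i(x_j)-r_j)/(f_i(x_i)-r_i)$ has rank at most $M+1$ and $\varrho=a/\log m$. Hence $n_a(\F)\le\max\{2M+2,\exp(a\sqrt{2M+2})\}$. The factor $\sqrt M$ is familiar from reinforcement learning \cite{DKWY,LSW}.

\subsection{Non-linear classes}
Let $\F$ consist of all non-decreasing functions from a totally ordered set to $[-R,R]$. It contains all thresholds, whose eluder dimension grows linearly with $|\X|$ \cite{LKFS}. If the points in \eqref{eq:needle} are in increasing order, then $r_{i+1}-r_i\ge\log m-a$ and $|r_i|\le R+a$. Hence $n_a(\F)\le\max\{e^{a+1},2R+2a+1\}$, whatever the size of $\X$.

In contrast, consider policies that are a constant plus a Gaussian bump of free height, centre and width, as in \cite{GJL}. They satisfy \eqref{eq:needle} on every finite subset of $\mathbb R^d$, for every $a>0$. By the first part of Theorem~\ref{thm:main}, no guarantee for this class can follow from its approximation power alone.

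\subsection{The role of uniform approximation}
Assumption A1 cannot be replaced by accuracy on a set of high probability. Let $T=0$, let $\mu$ be uniform on $m$ real numbers, and let $G_0=1+m^2\mathbf 1_{\{x^*\}}$ with $x^*$ unknown. A sufficiently peaked quadratic log-policy is exact at $x^*$, which has probability at least $1-1/m$ under both the target and the twisted proposal. Quadratics on the line have needle number bounded independently of $m$. Yet order $m$ evaluations are needed to distinguish this model from $G_0=1$.

\appendix

\section{Proofs of Section~\ref{sec:twisted}}\label{app:run}

We need a concentration bound whose scale may depend on the final value of the martingale.

\begin{lem}\label{lem:mart}
Let $m_0,\dots,m_k$ be a positive martingale for a filtration $(\mathcal F_j)$. Suppose that, given $\mathcal F_{j-1}$, $m_j$ is a sum of independent variables with values in $[0,b_j]$, where $b_j\le\infty$ is $\mathcal F_{j-1}$-measurable. If $A\ge1$ and $0<\beta\le\eps^2/(128kA)$, then
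\[
\Pr\Big(|\log(m_k/m_0)|>\eps\ \text{ and }\ \max_jb_j\le\beta\max(m_0,m_k)\Big)\le4\cdot2^{-A}.
\]
\end{lem}

\begin{proof}
Condition on $\mathcal F_0$ and fix $b>0$. If $Y\in[0,b]$ and $|\xi|b\le1$, then $e^{\xi Y}\le1+(\xi+\xi^2b)Y$. Therefore
\[
\E[e^{\xi m_j}\mid\mathcal F_{j-1}]\le\exp\{(\xi+\xi^2b)m_{j-1}\}\quad\text{on }\{b_j\le b\}.
\]
Take $|\xi|=\eps/(16kb)$ and put $\xi_j=\xi+4(k-j)\xi^2b$. Then $|\xi_j|\le2|\xi|\le1/b$, so $\xi_j+\xi_j^2b\le\xi_{j-1}$. Also $\xi_0=\xi+|\xi|\eps/4$. Applying the last display for $j=k,\dots,1$ gives
\begin{equation}\label{eq:mgf}
\E\big[e^{\xi m_k}\mathbf 1\{\max_jb_j\le b\}\big]\le\exp\{(\xi+|\xi|\eps/4)m_0\}.
\end{equation}
We will use $e^{-\eps}\le1-\eps/2$.

If the event in the lemma occurs with $m_k<e^{-\eps}m_0$, then all $b_j\le b:=\beta m_0$. By \eqref{eq:mgf} with $\xi<0$, this has probability at most $\exp(-|\xi|\eps m_0/4)\le e^{-A}$.

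Suppose it occurs with $m_k>e^\eps m_0$. By Markov's inequality, $\Pr(m_k\ge2^Am_0)\le2^{-A}$. Otherwise $z\le m_k\le2z$ for one of the values $z=2^ie^\eps m_0$, where $i$ is an integer in $[0,A]$. Then all $b_j\le b:=2\beta z$. Since $m_0\le(1-\eps/2)z$, \eqref{eq:mgf} with $\xi>0$ bounds the probability for each $z$ by $\exp(-\xi\eps z/4)\le e^{-A}$. The total is at most $(A+2)e^{-A}+2^{-A}\le4\cdot2^{-A}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
Put $m_s=\sum_iw_s^i\psi_s^*(X_s^i)$ and $m_s^-=\Gamma_s(\psi_s^*)$. By \eqref{eq:bellman},
\[
\psi_t^*(x)=m_t,\ m_{t+1}^-,\ m_{t+1},\ \dots,\ m_T^-,\ m_T=\hat Z
\]
is a martingale with at most $2(T+1)$ steps. In an ordinary run $m_s^-=m_{s-1}$, and we omit these trivial steps. In each remaining step the new value is a sum of $N$ conditionally independent non-negative terms. Let $b_j$ be their largest conditional essential supremum.

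If the run is dominated at $s$, the terms of $m_s$ are at most $KZ_s/N$. In a simulated run, A2 bounds the $i$th term of $m_{s+1}^-$ by $\kappa w_s^i\psi_s^*(X_s^i)$. This is at most $\kappa KZ_s/N$ if the run is dominated at $s>t$, and equals $\kappa m_t/N$ if $s=t$.

Apply Lemma~\ref{lem:mart} with $\beta=\kappa KH/N$ to the martingale started at $m_t$, and to the martingale started at each $m_s^-$. There are at most $T+2$ exceptional events. Suppose that none occurs.

Under the hypothesis of Property 1, $Z_s\le H\hat Z$ for all $s$. So every $b_j$ is at most $\beta\max(m_t,\hat Z)$, and $\hat Z$ is accurate.

Under the hypothesis of Property 2, suppose that \eqref{eq:over} fails, so $m_s^->e^\eps Z_s/H$. Then $Z_s\le Hm_s^-$, while $Z_u\le H\hat Z$ for $u>s$. So every $b_j$ after $m_s^-$ is at most $\beta\max(m_s^-,\hat Z)$. Hence $\hat Z\ge e^{-\eps}m_s^->Z_s/H$, which contradicts the drop at $s$.
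\end{proof}

In an ordinary run with $g_s=f_s^*$, the terms of $m_s$ are at most $e^{2\delta}m_{s-1}/N$. Hence $\E m_s^2\le(1+e^{2\delta}/N)\E m_{s-1}^2$, which gives the variance bound quoted in Section~\ref{sec:horizon}.

\section{Proofs of Section~\ref{sec:learning}}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
We adapt the argument of \cite{ABCH}. Round each $f\in\F$ pointwise to a nearest multiple of $2a$. The error is at most $a$ and at most $R/a+2$ levels occur. Call two rounded functions \emph{separated} if they differ by at least $a+\log n$ at some point. A maximal pairwise separated family of rounded functions is a net, so it suffices to bound its size.

Consider triples $(x,l,u)$, where $x\in\X$ and $l,u$ are levels with $u\ge l+a+\log n$. Their number is at most the integer $E=\lfloor|\X|(R/a+2)^2\rfloor$. A family \emph{shatters} a set of triples with distinct points if, for every choice of $l$ or $u$ in each triple, some member takes exactly the chosen values. Subsets of shattered sets are shattered. A shattered set of $n$ triples would give a system \eqref{eq:needle} with $r_j=l_j$, contradicting $n>n_a(\F)$. So at most $E^n$ sets are shattered.

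We claim that a pairwise separated family with at least $(2E)^j$ members shatters at least $2^j$ sets. For $j=0$ it shatters the empty set. For $j\ge1$, form $E(2E)^{j-1}$ disjoint pairs of members. Each pair is separated by a triple, so some triple $(x,l,u)$ serves at least $(2E)^{j-1}$ pairs. By induction, the subfamilies with $f(x)=l$ and with $f(x)=u$ each shatter at least $2^{j-1}$ sets, none of which involves $x$. The whole family shatters all of these. If a set is shattered by both subfamilies, the family also shatters its union with $\{(x,l,u)\}$. This proves the claim.

It follows that $|\Net|<(2E)^{n\log_2E+1}$, so $\log_2|\Net|\le n\log_2^2(2E)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cuts}]
1. The functions kept by a surprising label all lie strictly on one side of $g_t(x)$, so at most half are kept. For a cut by a run, let $\pi=e^{g_s}\Gamma_s/Z_s$ and $p(f)=\pi\{f\ge g_s\}$. As $g_s$ is a median, the average of $p$ over $\V_s$ is at least $1/2$. A function that is kept has $p(f)\le\pi(e^{f-g_s})\le1/4$. If a fraction $\theta$ is kept, then $1/2\le\theta/4+1-\theta$, so $\theta\le2/3$.

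2. An accurate label satisfies $|f_t^\circ(x)-\ell(x)|\le\rho+\eps$. Under \eqref{eq:over},
$\Gamma_s(e^{f_s^\circ})\le e^{\rho+\eps}Z_s/H=Z_s/4$.

3. The function $f_t^*$ is within $\delta+\eps$ of accurate labels. Hence $\log\psi_t^*(y)\le\delta+f_t^*(y)\le\delta+g_t(y)+\Delta$.

4. Write $v=\log\psi_t^*$. Say that a set $B$ \emph{controls} $y$ if every $f\in\F$ with $|f-v|\le a$ on $B$ satisfies $f(y)\le v(y)+a+\log n$. Let $Y_0,\dots,Y_{8n}$ be independent and uniform on $\U$. Call $i$ exceptional if the other points do not control $Y_i$. An exceptional point differs from all the others, since a set controls its own elements. So $n$ exceptional indices would give a system \eqref{eq:needle} with $r_j=v(Y_j)$, and there are at most $n-1$ of them. By exchangeability, the expected fraction of $\U$ not controlled by a batch is at most $(n-1)/(8n+1)<1/8$.

Let $\U'=\{y\in\U:v(y)>g_t(y)+\rho+2\eps\}$. If $|\U'|\ge|\U|/4$, the batch meets $\U'$ with probability at least $1-(3/4)^8>1/2$, and any accurate label there is surprising. Otherwise, by Markov's inequality, with probability at least $1/2$ the batch controls three quarters of $\U$. Then at least half of $\U$ is controlled and outside $\U'$. Let $y$ be such a point, and let $f\in\F$ be within $\delta+\eps$ of accurate labels. Then $|f-v|\le a$ on the batch, so
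\[
f(y)\le g_t(y)+\rho+2\eps+a+\log n=g_t(y)+\Delta .
\]
Thus $y$ is cleared.
\end{proof}

\section{Proofs of Section~\ref{sec:char}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Take a system \eqref{eq:needle} of size $m=n_\delta(\F)\ge2$ and tolerance $\delta$. Let every $\X_t$ be $\{x_1,\dots,x_{m-1}\}$, let $\mu(x_j)\propto e^{-r_j}$, let the kernels be the identity, and let $G_t=1$ for $t<T$. In model $i\in[1:m]$, put $\log G_T(x_j)=r_j$ for $j\ne i$, and $\log G_T(x_i)=f_i(x_i)$ if $i<m$. Since $\psi_t^*=G_T$, model $i$ satisfies A1 with $f_t^*=f_i$.

For $i<m$, the normalizing constant of model $i$ is at least $(m-2+m)/(m-1)=2$ times that of model $m$. So no estimate is accurate for both. The two models differ only in $G_T(x_i)$. Hence, on model $m$, a successful algorithm evaluates $G_T(x_i)$ with probability at least $1/2$. Summing over $i<m$ gives the bound.

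\emph{Part 2.} Take the net of Proposition~\ref{prop:net}, so that $\log_2|\Net|\le n\Lambda^2$. For any $I$, set
\[
L=9(T+1)n\Lambda^3,\qquad A=\log_2\big(64nI(T+2)/\alpha\big),\qquad N=\lceil256(T+1)KHA\eps^{-2}\rceil .
\]
We show that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:rounds}
\text{at most $L$ rounds fail to accept, and every accepted estimate is accurate.}
\end{equation}
There are at most $8nI$ runs, each using new randomness. By Proposition~\ref{prop:run}, all of them are regular with probability at least $1-\alpha/2$. On this event, we claim that at the start of each round and for every $s$,
\[
f_s^\circ\in\V_s\qquad\text{and}\qquad\psi_s^*\le Ke^{g_s}\ \text{ on }\X_s\setminus\U_s .
\]
This holds initially. If it holds at the start of a round with active time $t$, then $\U_s=\emptyset$ for $s>t$, so the runs of that round are dominated at all $s>t$. If a run drops, its last drop satisfies \eqref{eq:over}. If none drops, all outputs are accurate. In both cases Parts 2 and 3 of Proposition~\ref{prop:cuts} preserve the claim, because $\U_s$ is reset whenever $g_s$ changes. In particular, accepted estimates are accurate.

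It remains to count rounds. By Part 1 of Proposition~\ref{prop:cuts}, there are at most $2\log_2|\Net|\le2n\Lambda^2$ cuts at each time. While a batch is pending at $t$, the set $\U_t$ is non-empty and the active time is at least $t$. So $\U_t$ and $g_t$ do not change until that batch is labelled. An effective batch, once labelled, therefore causes a cut or halves $\U_t$. Between consecutive cuts at $t$, at most $\log_2|\X|+2\le\Lambda-1$ effective batches can thus be drawn at $t$. When all runs are regular, the total number of effective batches is consequently at most
\[
(T+1)(2n\Lambda^2+1)(\Lambda-1)\le k/4,\qquad\text{where }k=8(T+1)n\Lambda^3 .
\]
Whether a batch is effective is determined when it is drawn, and has conditional probability at least $1/2$ given the past. By the Azuma--Hoeffding inequality, the probability that $k$ batches are drawn and at most $k/4$ of the first $k$ are effective is at most $e^{-k/8}\le\alpha/2$.

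So with probability at least $1-\alpha$, all runs are regular and fewer than $k$ batches are drawn. Every round that does not accept makes a cut or discards a batch. There are at most $2(T+1)n\Lambda^2+k\le L$ such rounds, which proves \eqref{eq:rounds}.

Take $I=L+1$. Since $n\le|\X|+1$, we have $A\le C\Lambda$. The cost is at most $8nI(T+1)N$, which is bounded by \eqref{eq:cost} in view of \eqref{eq:param}.

\emph{Part 3.} By Part 1, $n\le2+2Q_0(\F,a,\eps)$. If $n_a(\F)=|\X|$, evaluating every potential everywhere costs at most $(T+1)n$. Otherwise, take all $f_i$ equal to one $f\in\F$ and $r_j=f(x_j)-a$ in \eqref{eq:needle}. This shows $n_a(\F)\ge\lfloor e^a\rfloor$, so $e^\delta\le n$. Now apply Part 2.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unbiased}]
Take $I=\lceil L/\eps\rceil$ above; again $A\le C\Lambda$. Draw $i$ uniformly from $[1:I]$ and perform $i-1$ rounds. Then perform a run from $(-1,*)$ with the current policy. Select a terminal particle with probability proportional to $w_T^jG_T(X_T^j)$, and let $X_{0:T}$ be its ancestral line. Given the policy, the standard unbiasedness property of SMC \cite{DM,ADH} gives $\E[\hat Z\mathbf 1_B(X_{0:T})]=Z\,\mathbb P(B)$ for every $B$.

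The final run can be identified with round $i$ whenever that round has $t=-1$. By \eqref{eq:rounds}, it is accurate with probability at least $1-2\eps$. Hence $\E(1-\hat Z/Z)_+\le3\eps$. The claims follow from $\E|\hat Z/Z-1|=2\E(1-\hat Z/Z)_+$ and
$\Pr(X_{0:T}\in B)-\mathbb P(B)=\E[(1-\hat Z/Z)\mathbf 1_B(X_{0:T})]$.
\end{proof}

\section{Proofs of Section~\ref{sec:horizon}}

\begin{proof}[Proof of Theorem~\ref{thm:cubic}]
We construct order $T$ times at which a spike may occur. At each of them the possible location of the spike is marked by a small step in $\log\psi^*$, which keeps the needle number bounded. Detecting the step costs order $T^2\eps^{-2}$. Set
\[
m=\lfloor T/2\rfloor,\quad h=10\eps,\quad p=e^{h/m}-1,\quad q=\lfloor1/(800p^2)\rfloor,\quad J=20(q+1),
\]
together with $B=100mJ$, $R=2+\log B$ and $W=\lceil2m^2\eps^{-2}\log(40m^2J)\rceil$. Note that $h/m\le p\le2h/m$ and $p<1/2$.

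\emph{The class.} Let $\X$ be the disjoint union of $\{\circ,\dagger\}$, $[1:J]$ and $[0:m-1]\times[1:J]\times[1:W]$. Let $\F$ consist of all $f:\X\to[-2,R]$ that are at most $2$ on $\dagger$ and on the triples, and that satisfy, for some $k\in[1:J]$,
\[
|f(j)-h\mathbf 1\{j>k\}|\le\eps\quad\text{for all }j\in[1:J]\setminus\{k\}.
\]
Suppose that \eqref{eq:needle} holds with tolerance $2\eps$ and at least $67$ points. Then $f_i(x_i)\ge-2-2\eps+\log67>2$. So $x_i$ is either $\circ$ or the point $k$ associated with $f_i$. After relabelling, there are three points $x_1<x_2<x_3$ in $[1:J]$. Then $f_1(x_2)\ge9\eps$ and $f_3(x_2)\le\eps$, although both are within $2\eps$ of $r_2$. This contradiction shows that $n_{2\eps}(\F)\le66$.

\emph{The dynamics.} The chain stays at $\circ$ before a time $\tau$ that is uniform on $[0:m-1]$. At time $\tau$ it is at a uniform $j\in[1:J]$. At each of the next $m$ times it is at $(\tau,j,z)$, with a new uniform $z\in[1:W]$. It then stays at $\dagger$. This is a Markov chain, and we let $\X_t$ be its support at time $t$.

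\emph{The potentials.} Draw independent uniform $k_0,\dots,k_{m-1}\in[1:J]$. Given these, let the values $G_t(\tau,j,z)$ be independent, equal to $3/2$ with probability $1/2+p\mathbf 1\{j>k_\tau\}$ and to $1/2$ otherwise. All other potentials equal one. Call this law $P_0$. The law $P_1$ is obtained by drawing in addition an independent uniform $\tau^*\in[0:m-1]$ and setting $G_{\tau^*}(k_{\tau^*})=B$.

There are $m^2J$ averages $W^{-1}\sum_zG_t(\tau,j,z)$. By Hoeffding's inequality, with probability at least $19/20$ each is within $\eps/(2m)$ of its mean. Its logarithm is then within $\eps/m$ of $(h/m)\mathbf 1\{j>k_\tau\}$. On this event, $|\log\psi_t^*|\le2$ on $\dagger$ and on the triples, and
\[
|\log\psi_\tau^*(j)-\log G_\tau(j)-h\mathbf 1\{j>k_\tau\}|\le\eps .
\]
The values $\psi_t^*(\circ)$ and $Z$ are averages of the $\psi_\tau^*(j)$. So A1 holds with $\delta=0$. Moreover $Z\le e^{1.1}$ under $P_0$, and $Z\ge100e^{-\eps}$ under $P_1$.

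\emph{The lower bound.} Consider a successful algorithm making at most $Q$ evaluations. Its output exceeds $10$ with probability at most $0.3$ under $P_0$ and at least $0.7$ under $P_1$. Its two executions coincide until it evaluates $G_{\tau^*}(k_{\tau^*})$. Let $D_\tau$ be the event that it evaluates $G_\tau(k_\tau)$. Then
\begin{equation}\label{eq:hit}
\frac1m\sum_\tau P_0(D_\tau)\ge0.4 .
\end{equation}
Call an evaluation of some $G_\tau(j)$ or $G_t(\tau,j,z)$ a $\tau$-query, and let $N_\tau$ be the number of these. Thus $\sum_\tau N_\tau\le Q$.

Fix $\tau$ and stop the algorithm just before its $(q+1)$th $\tau$-query. Let $P'$ be $P_0$ with all values $G_t(\tau,\cdot,\cdot)$ generated by fair coins instead. Under $P'$ the observations are independent of $k_\tau$. So the stopped algorithm evaluates $G_\tau(k_\tau)$ with probability at most $q/J\le1/20$.

The relative entropy of a Bernoulli$(1/2+p)$ variable with respect to a fair coin is at most $4p^2$. By the chain rule and Pinsker's inequality, the joint laws of $k_\tau$ and the stopped transcript under $P_0$ and $P'$ are within $p\sqrt{2q}\le1/20$ in total variation. Therefore
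\[
P_0(D_\tau)\le0.1+P_0(N_\tau\ge q+1)\le0.1+\E_0N_\tau/(q+1).
\]
With \eqref{eq:hit}, this gives $Q\ge0.3\,m(q+1)\ge0.3\,m/(800p^2)\ge cT^3\eps^{-2}$.
\end{proof}

\section{Proofs of Section~\ref{sec:sim}}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
Take $I=2(T+1)b$, $k=\lceil C\Lambda'\rceil$ and $N=\lceil256(T+1)\kappa KHk\eps^{-2}\rceil$. A round contains at most $S=9nk(T+1)$ runs, so each set $\U$ has at most $SN$ points. If $C$ is large enough, then
\[
k/4\ge1+\log_2(SN),\qquad I(T+1)e^{-k/8}\le\alpha/2,\qquad4IS(T+2)2^{-k}\le\alpha/2 .
\]
Apply Proposition~\ref{prop:run} with $A=k$, and Part 4 of Proposition~\ref{prop:cuts} with the Azuma--Hoeffding inequality. With probability at least $1-\alpha$, all runs are regular, and every loop in step 2 that draws $k$ batches draws more than $k/4$ effective ones. The latter bound does not require the labels actually obtained to be accurate. We work on this event.

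Consider a round that starts with $f_s^\circ\in\V_s$ for all $s$. We show by backward induction that, if step 3 reaches time $s$, then every run of the round is dominated at each of its times $u>s$. This is vacuous for $s=T$. Suppose it holds at $s$, and note that no run drops after $s$. By Proposition~\ref{prop:run}, all labels at time $s$ are accurate.

If one of these labels is surprising, the resulting cut keeps $f_s^\circ$. Otherwise each effective batch at time $s$ halved $\U$, so the loop ended with $\U=\emptyset$. By Part 3 of Proposition~\ref{prop:cuts}, all runs started before $s$ are then dominated at $s$. If one of them drops at $s$, this is its last drop. So \eqref{eq:over} holds and the cut again keeps $f_s^\circ$. If none does, the induction continues.

Thus no cut removes any $f_s^\circ$. There are at most $2(T+1)\log_2|\Net|<I$ cuts, so some round makes none. In that round the run from $(-1,*)$ is dominated at all times and never drops, so it is accurate. The cost is at most $2IS(T+1)N$, which gives the stated bound by \eqref{eq:param}. The last assertion follows from Proposition~\ref{prop:net}.
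\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Alon} N. Alon. Perturbed identity matrices have high rank: proof and applications. \emph{Combin. Probab. Comput.}, 18, 2009.
\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM}, 44, 1997.
\bibitem{ADH} C. Andrieu, A. Doucet and R. Holenstein. Particle Markov chain Monte Carlo methods. \emph{J. R. Stat. Soc. B}, 72, 2010.
\bibitem{DM} P. Del Moral. \emph{Feynman--Kac Formulae}. Springer, 2004.
\bibitem{DKWY} S. Du, S. Kakade, R. Wang and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
\bibitem{DLMW} S. Du, J. Lee, G. Mahajan and R. Wang. Agnostic $Q$-learning with function approximation in deterministic systems. arXiv:2002.07125, 2020.
\bibitem{FMR} D. Foster, Z. Mhammedi and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.
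\bibitem{FRSX} D. Foster, A. Rakhlin, D. Simchi-Levi and Y. Xu. Instance-dependent complexity of contextual bandits and reinforcement learning: a disagreement-based perspective. \emph{COLT}, 2021.
\bibitem{Gol} N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. Foster and A. Krishnamurthy. Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.
\bibitem{GJL} P. Guarniero, A. Johansen and A. Lee. The iterated auxiliary particle filter. \emph{J. Amer. Statist. Assoc.}, 112, 2017.
\bibitem{HY} S. Hanneke and L. Yang. Minimax analysis of active learning. \emph{J. Mach. Learn. Res.}, 16, 2015.
\bibitem{HLW} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.}, 115, 1994.
\bibitem{Heg} T. Heged\H{u}s. Generalized teaching dimensions and the query complexity of learning. \emph{COLT}, 1995.
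\bibitem{HBDD} J. Heng, A. Bishop, G. Deligiannidis and A. Doucet. Controlled sequential Monte Carlo. \emph{Ann. Statist.}, 48, 2020. arXiv:1708.08396.
\bibitem{Hong} H. Hong, Z. Wang, Q. Gu and H. Wang. Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053, 2026.
\bibitem{JSV} M. Jerrum, A. Sinclair and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. \emph{J. ACM}, 51, 2004.
\bibitem{LSW} T. Lattimore, C. Szepesv\'ari and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{LKFS} G. Li, P. Kamath, D. Foster and N. Srebro. Understanding the eluder dimension. \emph{NeurIPS}, 2022.
\bibitem{Lit} N. Littlestone. Learning quickly when irrelevant attributes abound. \emph{Mach. Learn.}, 2, 1988.
\bibitem{RZ} J.-F. Richard and W. Zhang. Efficient high-dimensional importance sampling. \emph{J. Econometrics}, 141, 2007.
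\bibitem{Roh} D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski and D. Foster. Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149, 2025.
\bibitem{SJ} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Inform. and Comput.}, 82, 1989.
\bibitem{WVR} Z. Wen and B. Van Roy. Efficient reinforcement learning in deterministic systems with value function generalization. arXiv:1307.4847, 2013.
\bibitem{ZBMG} S. Zhao, R. Brekelmans, A. Makhzani and R. Grosse. Probabilistic inference in language models via twisted sequential Monte Carlo. \emph{ICML}, 2024.
\bibitem{ZL} Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.
\end{thebibliography}
\end{document}
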